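# SHORT PROOFS OF TWO THEOREMS ON ESTIMATION WITH LOCAL RULES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Short, self-contained proofs are given for the two principal results of Penrod and Wagner's report on estimation with local rules. The first says that, for squared-error loss, the conditional risk of the $k$-nearest neighbor rule tends to $1+1/k$ times the Bayes risk. As in the report, the parameter is bounded, the observation has no atoms, and the first two conditional moments of the parameter are continuous almost everywhere. One application of the bounded convergence theorem gives this result together with its counterpart for $k_n\to\infty$, $k_n/n\to0$.

The second result is a distribution-free bound for the deleted estimate of the risk. For a possibly randomized rule which uses only the $k<n$ nearest neighbors, with ties broken by random labels and a loss in $[0,M]$, the mean squared error is shown to be at most $M^2(3k+1)/n$. This implies the bound in the report. The proof removes one data point and subtracts two identities.

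## I. INTRODUCTION

### I.1 The Estimation Problem

A parameter $\theta\in\mathbb R^p$ is to be estimated from an observation $X\in\mathbb R^d$, and an estimate $\hat\theta$ costs $L(\theta,\hat\theta)\ge0$. The distribution of $(X,\theta)$ is unknown, but independent copies $(X_1,\theta_1),\dots,(X_n,\theta_n)$ of the pair have been recorded.

Observations are compared by a Borel measurable metric $\rho$ on $\mathbb R^d$. Following Penrod and Wagner [1, Section III.3], we give the $i$th pair an independent label $T_i$, uniform on $(0,1)$, and settle ties in distance in favor of the smaller label. The data are
$$D_n=\big((X_1,\theta_1,T_1),\dots,(X_n,\theta_n,T_n)\big).$$
The labels can be ignored when ties have probability zero.

A rule is *local with parameter $k$* if it draws $\hat\theta$ from a distribution determined by $X$ and the $k$ pairs $(X_i,\theta_i)$ nearest to $X$, listed nearest first. The *$k$-nearest neighbor rule* is the local rule which averages the parameters of these pairs.

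### I.2 Two Results on the Conditional Risk

The quality of a rule with the data at hand is measured by
$$L_n=E\{L(\theta,\hat\theta)\mid D_n\}. \tag{1.1}$$
The report [1] has one central theorem on the limit of $L_n$ and one on its estimation. Either could be called the main theorem, so both are proved here.

Let $R^*$ be the Bayes risk. Theorem 3 of [1] concerns the $k$-nearest neighbor rule with squared-error loss. It assumes that $\theta$ is bounded, that $X$ has a density, and that $E(\theta\mid X)$ and $E(\|\theta\|^2\mid X)$ are continuous with probability one. Its conclusion is
$$L_n\to(1+1/k)R^*\quad\text{in probability}. \tag{1.2}$$
Theorem 1 of [1] is the case $k=1$, and Theorem 4 gives the limit $R^*$ when $k_n\to\infty$ and $k_n/n\to0$. A remark in [1] replaces the density by the absence of atoms.

Theorem 5 of [1] concerns the deleted, or leave-one-out, estimate $\hat L_n$. For a local rule with parameter $k$ and a loss bounded by $M$, it states that
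$$P\{|L_n-\hat L_n|\ge\epsilon\}\le\frac{M^2}{\epsilon^2}\left[\frac{1+6k}{n}-\frac{k^2}{n^2}-\frac{k^2}{(n-1)^2}\right] \tag{1.3}$$
for every distribution of $(X,\theta)$. The other two theorems of the report, on metric losses and on the holdout estimate, are not considered here.

### I.3 Discussion of Results

Cover [2] found the limit of $EL_n$. In discrimination, the convergence of $L_n$ itself was studied by Wagner [3], Fritz [4] and Devroye [5]. The last of these papers treats the single nearest neighbor rule for all distributions and is the closest relative of Chapter II. For $k_n\to\infty$ and the Euclidean metric, Stone [6] showed that no continuity is needed.

For fixed $k$, the difficulty in (1.2) is to show that $L_n$ stops fluctuating. The proof in [1] cuts $\mathbb R^d$ into $\binom nk$ regions on which the estimate is constant, shows by compactness that all of them have small probability, and then treats the mean and the fluctuation separately. A modern alternative is to combine Cover's limit with the Efron–Stein inequality and a bound on the probability of the region which one data point influences.

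Chapter II needs neither the regions nor a variance inequality, and it treats mean and fluctuation together. It uses the fact that two distinct test points eventually have no neighbor in common. The ingredients are classical, and no priority is claimed for them. They are the lemma of Cover and Hart [7], Cover's computation of the conditional mean, and the use of two test points to express a squared risk, as in Rogers and Wagner [8] and in [1, (3.12)].

The bound (1.3) extends a theorem of Rogers and Wagner [8]. Their method is followed in [1], by Devroye and Wagner [9], by Devroye, Györfi and Lugosi [10, Chapter 24], by Bousquet and Elisseeff [11, Lemma 9], and in the recent account of Lei [12, Theorem 2.5]. The square $(L_n-\hat L_n)^2$ is expanded into three terms, and each is written through products of two losses. The diagonal is set aside, and the remaining products are matched by exchanging test points with data points. Another method centers each deleted loss at its own conditional mean and bounds the covariances of pairs; see Feldman and Vondrák [13, Section 4]. A further step is then needed to reach $L_n$.

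Chapter III has no expansion into pairs of losses and no such matching. It compares the error at sample size $n$ with the error at sample size $n-1$, and all its estimates are of first absolute moments. The opening step, in which one factor of a square is replaced by a single summand, is familiar from Stein's method; see in particular Chatterjee [14, proof of Lemma 1.2]. The resulting coefficient of $k$ is 3 instead of 6. That coefficient also follows from [11, Lemma 9], so the contribution here is the proof.

## II. ASYMPTOTIC PERFORMANCE OF NEAREST NEIGHBOR RULES

### II.1 Preliminary Remarks

In this chapter $L(\theta,\hat\theta)=\|\theta-\hat\theta\|^2$, with the Euclidean norm on $\mathbb R^p$. Continuity on $\mathbb R^d$ refers to $\rho$, and $X$ is assumed to take its values in a $\rho$-separable set. This is automatic when $\rho$ gives the usual topology. It is also implicit in [1], which uses $\rho$-compact sets of probability arbitrarily near one.

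Put
$$\theta^*(x)=E(\theta\mid X=x),\qquad v(x)=E(\|\theta\|^2\mid X=x)-\|\theta^*(x)\|^2 .$$
The conditional mean minimizes squared error, so $R^*=Ev(X)$. Let $N_n(x)$ be the set of indices of the $k_n$ nearest neighbors of $x$ in $D_n$, where $1\le k_n\le n$. The estimate is
$$\hat\theta_n(x)=\frac1{k_n}\sum_{i\in N_n(x)}\theta_i .$$

### II.2 The $k$- and $k_n$-Nearest Neighbor Rules

The only geometric fact required goes back to Cover and Hart [7].

**Lemma 1:** If $k_n/n\to0$, then $\max_{i\in N_n(X)}\rho(X_i,X)\to0$ with probability one.

**Proof:** Fix $r>0$ and cover the range of $X$ by countably many balls of radius $r$. With probability one, $X$ lies in one of these balls which has positive probability. By the strong law of large numbers, with probability one each such ball contains at least $k_n$ of $X_1,\dots,X_n$ for all large $n$. The maximum is therefore eventually at most $2r$. Taking $r=1,\frac12,\frac13,\dots$ proves the lemma.

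**Theorem 1:** In the setting of Section II.1, let $\theta$ be bounded and let $X$ have no atoms. Suppose that $E(\theta\mid X=x)$ and $E(\|\theta\|^2\mid X=x)$ have versions which are continuous at $X$ with probability one. If $k_n/n\to0$ and $1/k_n\to s$, then
$$E\big(L_n-(1+s)R^*\big)^2\to0 .$$
In particular, $L_n\to(1+1/k)R^*$ in probability if $k_n=k$, and $L_n\to R^*$ in probability if $k_n\to\infty$.

**Proof:** Put $c=(1+s)R^*$. Take a second test pair $(X',\theta')$, distributed as $(X,\theta)$ and independent of everything else, and let
$$W_n=\|\theta-\hat\theta_n(X)\|^2-c,\qquad W_n'=\|\theta'-\hat\theta_n(X')\|^2-c .$$
These variables are bounded uniformly in $n$. Given $D_n$ they are independent, each with mean $L_n-c$. Hence
$$E(L_n-c)^2=E(W_nW_n'). \tag{2.1}$$

Now condition instead on the $\sigma$-field $\mathcal G$ generated by $X$, $X'$ and all the $X_i$ and $T_i$. This fixes the neighbor sets. The parameters $\theta,\theta',\theta_1,\theta_2,\dots$ remain independent, and each has mean $\theta^*$ and total variance $v$ evaluated at its own observation. Adding squared bias and variance,
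$$E(W_n\mid\mathcal G)=\Big\|\theta^*(X)-\frac1{k_n}\sum_{i\in N_n(X)}\theta^*(X_i)\Big\|^2+v(X)+\frac1{k_n^2}\sum_{i\in N_n(X)}v(X_i)-c . \tag{2.2}$$
By Lemma 1 and continuity, (2.2) tends to $(1+s)v(X)-c$ with probability one. The same holds for $W_n'$, with $X'$ in place of $X$.

There are no atoms, so $X\ne X'$ with probability one. By Lemma 1, the sets $N_n(X)$ and $N_n(X')$ are then disjoint for all large $n$. On the $\mathcal G$-measurable event that they are disjoint, $W_n$ and $W_n'$ involve no common parameter, so that
$$E(W_nW_n'\mid\mathcal G)=E(W_n\mid\mathcal G)\,E(W_n'\mid\mathcal G).$$
Consequently,
$$E(W_nW_n'\mid\mathcal G)\to\big((1+s)v(X)-c\big)\big((1+s)v(X')-c\big)\quad\text{w.p.1}. \tag{2.3}$$
The two factors on the right are independent and have mean zero. By bounded convergence, (2.1) tends to zero. This proves Theorem 1.

### II.3 Remarks

Theorem 1 contains Theorems 1, 3 and 4 of [1], for every $p$ and for nonatomic $X$. Its proof works equally well if ties are broken by index, or by any other measurable method based on the observations and labels.

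The result for unequal weights in [1, (2.77)] follows in the same way. Fix $k$, and give the $j$th nearest neighbor $X_{(j)}$ a constant weight $a_j$, where $\sum_j a_j=1$. The two normalized sums in (2.2) become $\sum_j a_j\theta^*(X_{(j)})$ and $\sum_j a_j^2v(X_{(j)})$. The rest of the proof is unchanged, with $s=\sum_j a_j^2$.

Atoms cannot be allowed in general. Let $X$ be constant, let $\theta$ be uniform on $[-1,1]$, and let $k=1$. If $J$ is the index of the smallest label, then
$$L_n=\tfrac13+\theta_J^2, \tag{2.4}$$
which has the same nondegenerate distribution for every $n$.

## III. FINITE SAMPLE PERFORMANCE OF LOCAL RULES

### III.1 Preliminary Remarks

No assumption is now made on the distribution of $(X,\theta)$.

Randomized rules are handled by a standard representation [15, Lemma 3.22]: for every probability kernel $\delta$ from a measurable space to $\mathbb R^p$, there is a measurable $g$ such that $g(w,U)$ has distribution $\delta_w$ for every $w$, where $U$ is uniform on $(0,1)$. The estimate made by a local rule is thus a fixed function $g$ of the observation, its $k$ nearest pairs, and a uniform variable.

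Give the test pair the index $0$. Let $Z_i=(X_i,\theta_i,T_i,U_i)$ for $0\le i\le n$, where $U_i$ is an independent uniform variable which is used whenever $\theta_i$ is estimated. The $Z_i$ are independent and identically distributed.

For $m>k$ and $0\le i\le m$, let $\ell_{i,m}$ be the loss when $g$ estimates $\theta_i$ from the pairs with indices in $\{1,\dots,m\}\setminus\{i\}$. The conditional risk, the deleted estimate and its error are
$$L_m=E(\ell_{0,m}\mid Z_1,\dots,Z_m),\qquad \hat L_m=\frac1m\sum_{i=1}^m\ell_{i,m},\qquad \Delta_m=\hat L_m-L_m .$$
With probability one, all three are unchanged by a permutation of $Z_1,\dots,Z_m$. For $m=n$ they are the quantities studied in [1]. For $m=n-1$ they are auxiliary quantities built from the same $g$, so they impose no further condition on the rule.

### III.2 A Distribution-Free Bound for the Deleted Estimate

We first measure the effect of removing the last data point.

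**Lemma 2:** If $0\le L\le M$ and $1\le k\le n-2$, then
$$E|L_n-L_{n-1}|\le\frac{Mk}{n},\qquad E|\hat L_n-\hat L_{n-1}|\le\frac{M(k+1)}{n}.$$

**Proof:** For $0\le i<n$ we have $\ell_{i,n}=\ell_{i,n-1}$ unless the $n$th pair is among the $k$ neighbors used for $X_i$. The candidates are exchangeable and exactly $k$ are chosen. This event therefore has probability $k/n$ if $i=0$, and $k/(n-1)$ if $i\ge1$. Both bounds now follow by taking expected absolute values in
$$L_n-L_{n-1}=E(\ell_{0,n}-\ell_{0,n-1}\mid Z_1,\dots,Z_n)$$
and
$$n(\hat L_n-\hat L_{n-1})=(\ell_{n,n}-\hat L_{n-1})+\sum_{i=1}^{n-1}(\ell_{i,n}-\ell_{i,n-1}). \tag{3.1}$$

**Theorem 2:** Let the rule be local with parameter $k$, $1\le k<n$, with ties broken as in Section I.1, and let $0\le L\le M$. Then, for every distribution of $(X,\theta)$,
$$E(\hat L_n-L_n)^2\le\frac{M^2(3k+1)}{n}, \tag{3.2}$$
and (1.3) holds for every $\epsilon>0$.

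**Proof:** Since $|\Delta_n|\le M$, (3.2) is trivial for $k=n-1$. Let $k\le n-2$. The error $\Delta_n$ is the average of the $n$ terms $\ell_{i,n}-L_n$. By symmetry, each has the same expected product with $\Delta_n$, so
$$E\Delta_n^2=E\{\Delta_n(\ell_{n,n}-L_n)\}. \tag{3.3}$$
For the first $n-1$ points, $Z_n$ is a fresh test point, which means that $E(\ell_{n,n}\mid Z_1,\dots,Z_{n-1})=L_{n-1}$. Since $\Delta_{n-1}$ depends only on those points,
$$0=E\{\Delta_{n-1}(\ell_{n,n}-L_{n-1})\}. \tag{3.4}$$
Subtracting (3.4) from (3.3) and applying Lemma 2,
$$\begin{aligned}
E\Delta_n^2&=E\{(\Delta_n-\Delta_{n-1})(\ell_{n,n}-L_{n-1})\}+E\{\Delta_n(L_{n-1}-L_n)\}\\
&\le M\,E|\Delta_n-\Delta_{n-1}|+M\,E|L_n-L_{n-1}|\\
&\le M^2\,\frac{2k+1}{n}+M^2\,\frac kn .
\end{aligned} \tag{3.5}$$
This is (3.2).

Finally, for all $1\le k<n$,
$$\frac{k^2}{n^2}+\frac{k^2}{(n-1)^2}\le\frac kn+\frac k{n-1}\le\frac{3k}n .$$
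The bracket in (1.3) is therefore at least $(3k+1)/n$, and Chebyshev's inequality gives (1.3). This proves Theorem 2.

### III.3 Remarks

The bound (3.2) can be sharpened slightly. The first term on the right of (3.1) contributes
$$\frac1nE\{(\ell_{n,n}-\hat L_{n-1})(\ell_{n,n}-L_{n-1})\}=\frac1nE\,\mathrm{Var}(\ell_{n,n}\mid Z_1,\dots,Z_{n-1})\le\frac{M^2}{4n}$$
to the first line of (3.5), whereas the proof allowed it $M^2/n$. Thus $3k+1$ may be replaced by $3k+\frac14$. For comparison, [11, Lemma 9] gives $3k+\frac12$ for deterministic local rules.

Locality is needed only in Lemma 2. Consider any symmetric rule defined for $n-2$, $n-1$ and $n$ data points, with $0\le L\le M$, and put $\beta_m=E|\ell_{0,m}-\ell_{0,m-1}|$. Then $E|L_n-L_{n-1}|\le\beta_n$, and each term of the sum in (3.1) has expected absolute value $\beta_{n-1}$. The first two lines of (3.5) give
$$E(\hat L_n-L_n)^2\le\frac{M^2}{n}+M(2\beta_n+\beta_{n-1}).$$
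The bound in [11] involves $\beta_n$ alone. The appearance of $\beta_{n-1}$ is the price of the shorter argument, and for local rules it does not weaken the result.

When ties occur, the labels must be counted as part of the data in (1.1). In the example (2.4), with the loss truncated at 4, Theorem 2 shows that $\hat L_n$ is close to $\frac13+\theta_J^2$. The risk averaged over the labels is $\frac13+\frac1n\sum_i\theta_i^2$, which tends to $\frac23$. No bound of the form (1.3) can hold for that averaged risk.

## IV. SUMMARY

Each of the two principal theorems of [1] has been derived from a short second moment argument, under the hypotheses of the report. The limit $(1+1/k)R^*$ holds because two test points eventually use disjoint sets of neighbors. The deleted estimate is accurate because the last data point is both a typical member of the full sample and a fresh test point for the rest of it.
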